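\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in,a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\LOCAL}{\textup{\textsc{Local}}\xspace}
\newcommand{\DLC}{\textup{D1LC}\xspace}
\newcommand{\Gen}{\textup{\textsc{GenerateSlack}}\xspace}
\newcommand{\Synch}{\textup{\textsc{SynchColorTrial}}\xspace}
\newcommand{\SlackColor}{\textup{\textsc{SlackColor}}\xspace}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ind}[1]{\mathbf{1}[#1]}
\newcommand{\eps}{\varepsilon}

\title{Distributed Degree+1 Coloring Without Almost-Cliques}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
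We give a short proof of the theorem of Halld\'orsson, Kuhn, Nolin, and Tonoyan that $(\deg+1)$-list-coloring can be solved, with high probability, in $O(\log^3\log n)$ rounds of the \LOCAL model. Like theirs, our algorithm ends by running the deterministic algorithm of Ghaffari and Kuhn on small components. Everything else is proved here by elementary means.

The proof uses no almost-clique decomposition and no case analysis of sparse and dense nodes. We attach to each node a single number, its \emph{spread}. Up to constant factors and a polylogarithmic additive term, the total spread in a neighborhood bounds the slack from below after one random color trial and a put-aside step, and it bounds the degree from above after one synchronized trial. The same argument colors, with high probability and in $O(\log^* n)$ rounds, all nodes of degree at least $\log^{2+\eps}n$, for any constant $\eps>0$. The original threshold was $\log^7 n$.
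\end{abstract}

\section{Introduction and Related Work}
\label{sec:intro}

In the \LOCAL model \cite{Lin92}, the $n$ nodes of a graph $G=(V,E)$ are processors that exchange messages of unlimited size with their neighbors in synchronous rounds. Each node knows $n$ and has a unique $O(\log n)$-bit identifier and private random bits. In the \emph{$(\deg+1)$-list-coloring} problem (\DLC), a node $v$ of degree $d_v$ also holds a palette $\Psi_v$ of at least $d_v+1$ colors. It must choose one of them, so that no two neighbors choose the same color. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $n^{-\gamma}$, where the constant $\gamma$ can be made as large as desired.

\paragraph{Randomized $(\Delta+1)$-coloring.}
Repeated random color trials solve \DLC in $O(\log n)$ rounds \cite{Joh99}. Barenboim, Elkin, Pettie, and Schneider \cite{BEPS16} showed that $O(\log\Delta)$ rounds reduce the problem to components of polylogarithmic size, where $\Delta$ bounds the degrees. Sublogarithmic time for all $\Delta$ was first reached for palettes of $\Delta+1$ colors, by Harris, Schneider, and Su \cite{HSS18}. In the manner of Reed \cite{Ree98}, they split the graph into sparse nodes and almost-cliques. Chang, Li, and Pettie \cite{CLP20} refined this approach, and with the deterministic algorithm of Ghaffari and Kuhn \cite{GK21} their method takes $O(\log^3\log n)$ rounds. The deterministic step has since been accelerated \cite{GG24}. Our subject is the randomized part that precedes it.

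\paragraph{Algorithms for \DLC.}
Halld\'orsson, Kuhn, Nolin, and Tonoyan \cite{HKNT22} extended the $O(\log^3\log n)$ bound to \DLC. They start from the almost-clique decomposition of Alon and Assadi \cite{AA20}. Outside the almost-cliques, their analysis distinguishes uneven, balanced, discrepant, heavy and tough nodes, as well as nodes that must be colored first. Inside them, it separates outliers from inliers and needs a second case analysis for the inliers. The later work on \DLC with limited bandwidth \cite{HNT22,FHN24} also relies on almost-cliques, and we know of no simpler proof of the theorem than the original one.

\subsection{Our Contributions}

We give a simpler algorithm and a simpler analysis, in which one inequality covers all nodes. Our technical theorem is the following. Logarithms are to base $2$.

\begin{theorem}\label{thm:tech}
Fix constants $\gamma,\eps>0$, and let $\Delta\ge2$ be an upper bound on the degrees that all nodes know. There is a randomized $O(\log^*\Delta)$-round \LOCAL algorithm that computes a proper partial coloring of any \DLC instance, such that each node $v$ with $|\Psi_v|\ge\log^{2+\eps}\Delta$ stays uncolored with probability at most $\Delta^{-\gamma}$. This bound holds even conditioned on any fixed values of the random bits of the nodes other than $v$.
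\end{theorem}

This contains Theorem~1 of \cite{HKNT22}, which asks for degree at least $\log^7\Delta$. (We read the adversarial bits in that theorem as conditioning, as in Propositions~1 and~2 of that paper. The adversary does not see the bits of $v$.) One application with $\Delta=n$ leaves a graph of polylogarithmic degree, from which we obtain the main theorem of \cite{HKNT22}.

\begin{theorem}\label{thm:main}
On every $n$-node graph, \DLC can be solved w.h.p.\ in $O(\log^3\log n)$ rounds of the \LOCAL model.
\end{theorem}

Theorem~\ref{thm:tech} with $\Delta=n$ and a union bound also give the next statement. In \cite{HKNT22}, the exponent $2+\eps$ is obtained for $(\Delta+1)$-list-coloring, and the exponent for \DLC is $7$.

\begin{corollary}
For any constant $\eps>0$, a \DLC instance in which every palette has at least $\log^{2+\eps}n$ colors can be solved w.h.p.\ in $O(\log^*n)$ rounds of the \LOCAL model.
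\end{corollary}

The only result we import is the deterministic algorithm of \cite{GK21}. In particular, we do not use Talagrand's inequality. Nor do we use the shattering lemma \cite[Lemma~4.1]{CLP20}, which is invoked in \cite{HKNT22} and was recently shown to be false as stated \cite{DGH26}. We do not treat the palette sparsification results of \cite{HKNT22}.

\section{Technical Overview}
\label{sec:overview}

\paragraph{Slack.}
The slack of a node is the number of its available colors minus the number of neighbors that compete for them. Nodes whose slack is linear in their degree, and not too small, can be colored in $O(\log^*n)$ rounds \cite{SW10}. A random color trial creates slack for $v$ when two neighbors adopt the same color, or when one adopts a color outside $\Psi_v$ \cite{Ree98,EPS15}.

\paragraph{The difficulty with unequal degrees.}
With $\Delta+1$ colors, a node with a sparse neighborhood obtains a lot of slack. This fails in \DLC. In an example from \cite{CLP20}, the neighbors of $v$ form two cliques whose palettes lie in $\Psi_v$ and share only one color. Then $v$ can gain at most one unit of slack, although it is sparse. The case analysis of \cite{HKNT22} locates such nodes and schedules them early.

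\paragraph{Accounting by neighbors.}
In the example, $v$ needs little slack, because the two cliques can color almost all of their nodes in one coordinated step. We show that this trade-off always holds. The \emph{spread} $\phi_u\in[0,1]$ of a node $u$ measures how much its neighborhood and palette differ from those of a random neighbor. Roughly speaking:
\begin{itemize}
\item in a random color trial, each node $u$ is worth $\Omega(\phi_u)$ slack to each of its neighbors, in an amortized sense;
\item in a synchronized color trial, each node $u$ stays uncolored with probability $O(\phi_u)$.
\end{itemize}
Summing over the neighbors of $v$, the same quantity bounds the slack of $v$ from below and its remaining degree from above. It does not matter what kind of node $v$ is.

\paragraph{Concentration.}
The slack that $v$ gains from a color depends only on the set of nodes that try this color. Sums of such terms obey a Chernoff bound, with a loss of a factor $2$ in the exponent (Lemma~\ref{lem:bins}). The resulting error is about $\log\Delta\cdot\sum_u1/d_u$, summed over the neighbors $u$ of $v$. A neighbor with spread well above $(\log\Delta)/d_u$ pays for its own share of the error. Each other neighbor pays by withdrawing until the end of the algorithm, with probability somewhat above $(\log\Delta)/d_u$.

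\subsection{Algorithm Outline}

Each node follows the node of least spread among those similar to it. The nodes then try random colors, and a few are put aside. Next, each leader deals its available colors to its followers at random. After these $O(1)$ rounds the remaining nodes have linear slack, and multi-color trials color them. Last, the leaders color the nodes that were put aside.

\paragraph{Origin of the ingredients.}
The synchronized trial and the put-aside sets are due to \cite{HNT21,HKNT22}, and we keep the procedure names used there. From \cite{HKNT22} we also take the priority of higher degrees in the random trial, the padding by virtual nodes, the color weights, and the idea of counting non-adjacent pairs as all pairs minus adjacent ones. Grouping nodes with similar neighborhoods is standard in coloring \cite{HSS18,AA20} and in correlation clustering \cite{CLM21}, and choosing centers by least average distance is familiar from $k$-median rounding \cite{CGTS02}. Lemma~\ref{lem:bins} rests on a balls-into-bins analogue of an inequality of Carlen, Lieb, and Loss \cite{CLL06}, and its proof follows the pattern of \cite{Fin92,GLSS15}. What we add is the accounting by spread, in Lemmas~\ref{lem:synch} and~\ref{lem:potential}, and the way the put-aside nodes absorb the concentration error.

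\section{Preliminaries and Definitions}
\label{sec:prelim}

\paragraph{Notation.}
Let $N_v$ be the \emph{closed} neighborhood of $v$, so $v\in N_v$. We write $n_v=|N_v|$, $x_v=1/n_v$ and $x(S)=\sum_{u\in S}x_u$. For a real number $a$, let $a^+=\max(a,0)$. In Sections~\ref{sec:spread}, \ref{sec:reduction} and~\ref{sec:slack}, the nodes know two parameters $t\ge1$ and $\lambda\ge10^6t$, and we assume that
\begin{equation}\label{eq:assume}
|\Psi_v|=n_v\ge16\lambda^2\qquad\text{for all } v\in V.
\end{equation}
Section~\ref{sec:combined} reduces the general case to this one, with $t=\Theta(\log\Delta)$. The tail bounds that we use are proved in Appendix~\ref{app:conc}.

\subsection{Slack and Basic Primitives}
\label{sec:basic}

A node is \emph{active} until it adopts a color or withdraws. The \emph{current palette} $\Psi(v)$ is $\Psi_v$ minus the colors adopted in $N_v$, and $d(v)$ is the number of active neighbors of $v$. The \emph{slack} of an uncolored node is $s(v)=|\Psi(v)|-d(v)$. It is at least $1$ initially. It never decreases, because a neighbor that adopts a color lowers $d(v)$ by one and $|\Psi(v)|$ by at most one. In particular, an uncolored node always has an available color.

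In a \emph{basic trial}, each uncolored node $v$ tries, with probability $1/2$, a uniformly random color of $\Psi(v)$, and adopts it if no neighbor tries the same color. Given that $v$ tries a color, each of its fewer than $|\Psi(v)|$ uncolored neighbors collides with it with probability at most $1/(2|\Psi(v)|)$. So $v$ gets colored with probability at least $1/4$.

The next lemma is a version of the multi-trial technique of Schneider and Wattenhofer \cite{SW10}; see also \cite{CLP20,HKNT22}. Appendix~\ref{app:slackcolor} proves it.

\begin{lemma}\label{lem:slackcolor}
Fix constants $\alpha,\eta\in(0,1]$, and let $t$ be sufficiently large and known to all nodes. There is an $O(\log^*t)$-round algorithm \SlackColor that extends a given proper partial coloring by coloring active nodes. Each active node that starts with $s(v)\ge\alpha\,(d(v)+t^{1+\eta})$ stays uncolored with probability $O(e^{-t}\log^*t)$.
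\end{lemma}

We use the algorithm of Ghaffari and Kuhn in the form that is customary after shattering. The term $\log^*q$ pays for the $O(\Delta^2)$-coloring that it first computes from the identifiers.

\begin{proposition}[{\cite[Theorem~1.1 and Section~2]{GK21}}]\label{prop:gk}
On graphs with at most $m$ nodes, degrees at most $\Delta$, and identifiers in $\{1,\dots,q\}$, \DLC can be solved deterministically in $O(\log^2\Delta\cdot\log m+\log^*q)$ rounds of the \LOCAL model.
\end{proposition}

\subsection{Dissimilarity and Spread}
\label{sec:spread}

\begin{definition}[Dissimilarity, spread]
The \emph{dissimilarity} of two nodes $u,w$ is
\[
D(u,w)=1-\frac{\min\bigl(|N_u\cap N_w|,\ |\Psi_u\cap\Psi_w|\bigr)}{\max(n_u,n_w)} .
\]
They are \emph{similar} if $D(u,w)\le1/4$, and \emph{dissimilar} otherwise. The \emph{spread} of $u$ and the \emph{total spread} around $v$ are
\[
\phi_u=x_u\sum_{w\in N_u}D(u,w)\qquad\text{and}\qquad\Phi_v=\sum_{u\in N_v}\phi_u .
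\]
\end{definition}

The total variation distance between the uniform distributions on sets $S$ and $T$ is $1-|S\cap T|/\max(|S|,|T|)$. Thus $D$ is the maximum of two such distances, and it satisfies the triangle inequality. The definition gives
\begin{align}
|N_u\setminus N_w|,\ |\Psi_u\setminus\Psi_w|&\le D(u,w)\max(n_u,n_w),\label{eq:diff}\\
\min(n_u,n_w)\ge|N_u\cap N_w|&\ge(1-D(u,w))\max(n_u,n_w).\label{eq:common}
\end{align}
By Markov's inequality, $u$ has at most $4\phi_un_u$ dissimilar neighbors.

\section{Reduction to Linear Slack}
\label{sec:reduction}

This section describes three steps, each taking $O(1)$ rounds. After them, an active node $v$ is likely to have slack $\Omega(\Phi_v+\lambda)$ and degree $O(\Phi_v+t)$.

\subsection{Selecting the Leaders}

Order the nodes by increasing spread, breaking ties by identifier. The \emph{leader} of $u$ is the first node $z$ in this order that is similar to $u$, and $u$ is a \emph{follower} of $z$. Since $u$ is similar to itself, $z$ exists and $\phi_z\le\phi_u$. By~\eqref{eq:common}, $z$ is within two hops of $u$. A leader keeps its role when it is no longer active, and it need not be its own follower.

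\begin{lemma}\label{lem:leader}
Let $u$ be a node with $\phi_u\le1/16$, and let $z$ be its leader. Then:
\begin{enumerate}
\item[(a)] $D(u,z)\le4\phi_u$;
\item[(b)] every node whose leader precedes $z$ is dissimilar to $u$;
\item[(c)] at most $4\phi_un_z$ followers of $z$ lie outside $N_z$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y$ be any node with $D(u,y)\le1/2$ and $\phi_y\le\phi_u$. Sum the inequality $D(u,y)\le D(u,w)+D(w,y)$ over $w\in N_u\cap N_y$. By~\eqref{eq:common}, this gives $\frac12\max(n_u,n_y)D(u,y)\le n_u\phi_u+n_y\phi_y$, and hence $D(u,y)\le4\phi_u\le1/4$.

Taking $y=z$ proves (a). For (b), suppose that a node similar to $u$ has a leader $y$ that precedes $z$. Then $D(u,y)\le1/2$ and $\phi_y\le\phi_z\le\phi_u$. So $y$ is similar to $u$, contrary to the choice of $z$.

For (c), let $B=\{w\in N_z:D(z,w)\le1/2\}$. By Markov's inequality, $|N_z\setminus B|\le n_z/8$. Each follower $y$ of $z$ has $|N_y\cap N_z|\ge3n_z/4$, so it lies in $N_w$ for at least $n_z/2$ nodes $w\in B$. Each $w\in B$ has $n_w\le2n_z$, so~\eqref{eq:diff} gives $\sum_{w\in B}|N_w\setminus N_z|\le2n_z\cdot n_z\phi_z$. Dividing by $n_z/2$, at most $4\phi_zn_z\le4\phi_un_z$ followers lie outside $N_z$.
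\end{proof}

\subsection{Slack Generation and the Put-aside Set}

Let $U=\{u\in V:\phi_u\le\lambda x_u\}$. Two nodes of $U$ are \emph{rivals} if they are adjacent and dissimilar. Note that $\lambda x_u\le1/16$ by~\eqref{eq:assume}.

\begin{algorithm}[H]
\caption{\Gen}
\begin{algorithmic}[1]
\STATE Each node $u$ independently does at most one of two things. With probability $1/4$, it \emph{tries} a uniformly random color of $\Psi_u$. If $u\in U$, then with probability $\lambda x_u$ it \emph{volunteers}.
\STATE A node $u$ adopts the color it tries, unless a neighbor $w$ with $n_w\ge n_u$ tries the same color.
\STATE A volunteer joins the \emph{put-aside set} $P$ and withdraws, unless a rival with a smaller identifier volunteers.
\end{algorithmic}
\end{algorithm}

The resulting partial coloring is proper. The set $P$ will be easy to color at the end, for the following reason.

\begin{lemma}\label{lem:sameleader}
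Adjacent nodes of $P$ have the same leader.
\end{lemma}

\begin{proof}
They are not rivals, so they are similar. Both have spread at most $1/16$. By Lemma~\ref{lem:leader}(b), neither leader precedes the other.
\end{proof}

The next proposition is proved in Section~\ref{sec:slack}. Its implied constant is absolute.

\begin{proposition}\label{prop:slack}
For each node $v$, with probability at least $1-3e^{-t}$, after \Gen either $v$ is inactive or $s(v)=\Omega(\Phi_v+\lambda)$.
\end{proposition}

\subsection{Degree Reduction}

\begin{algorithm}[H]
\caption{\Synch}
\begin{algorithmic}[1]
\STATE Each leader $z$ forms a deck with one card for each color of $\Psi(z)$ and one blank card for each follower outside $N_z$. It shuffles the deck and deals one card to each active follower.
\STATE A node $u$ adopts the color on its card if this color is in $\Psi(u)$ and was not dealt to a neighbor whose leader precedes the leader of $u$.
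\end{algorithmic}
\end{algorithm}

The deck is large enough, because $|\Psi(z)|$ is at least the number of uncolored nodes in $N_z$. The coloring stays proper: followers of the same leader receive distinct colors, and line~2 settles all other conflicts.

\begin{lemma}\label{lem:synch}
For each node $v$, with probability at least $1-(n_v+1)e^{-t}$, we have $d(v)\le64e^3\Phi_v+t$ after \Gen and \Synch.
\end{lemma}

\begin{proof}
For any node $z$, Lemma~\ref{lem:chernoff}(a) shows that, except with probability $e^{-t}$, at most $n_z/2+t\le2n_z/3$ nodes of $N_z$ try a color in \Gen. So, except with probability $n_ve^{-t}$, the leader $z$ of every node in $N_v$ has $|\Psi(z)|\ge n_z/3$. Fix such an outcome of \Gen.

Reveal the deals in the order of the leaders. Let $u\in N_v$ be active, let $z$ be its leader, and let $m$ be the size of the deck of $z$. By~\eqref{eq:common}, $\max(n_u,n_z)\le4n_z/3\le4m$. When the turn of $z$ comes, it is already determined which cards are \emph{bad} for $u$, meaning that they would leave $u$ uncolored. We claim that at most $64\phi_um$ cards are bad. This is trivial if $\phi_u>1/16$. Otherwise Lemma~\ref{lem:leader} applies, and there are three kinds of bad cards.
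\begin{itemize}
\item Colors in $\Psi(z)\setminus\Psi(u)$. Each is in $\Psi_z\setminus\Psi_u$ or was adopted in $N_u\setminus N_z$. By (a) and~\eqref{eq:diff}, there are at most $2\cdot4\phi_u\cdot4m$ of them.
\item Colors dealt to neighbors of $u$ with an earlier leader. By (b), these neighbors are dissimilar to $u$, so there are at most $4\phi_un_u\le16\phi_um$ of them.
\item Blanks. By (c), there are at most $16\phi_um$ of them.
\end{itemize}
This proves the claim.

Any $k$ followers of $z$ receive their cards in one of $m(m-1)\cdots(m-k+1)=\binom mk k!\ge(m/e)^k$ equally likely ways. Hence, given the earlier deals, a set $T\subseteq N_v$ of active followers of $z$ receives only bad cards with probability at most $\prod_{u\in T}64e\phi_u$. Multiplying over the leaders gives the same bound for every set $T\subseteq N_v$ of active nodes. Now apply Lemma~\ref{lem:chernoff}(b) with $\mu=64e\Phi_v$ and $y=e^2\mu+t$.
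\end{proof}

\section{Combined Algorithm}
\label{sec:combined}

\begin{algorithm}[H]
\caption{Coloring an instance that satisfies~\eqref{eq:assume}}\label{alg:main}
\begin{algorithmic}[1]
\STATE Select the leaders.
\STATE \Gen.
\STATE \Synch.
\STATE \SlackColor.
\STATE Each leader greedily colors its followers in $P$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:tech}]
We first prove the bound without conditioning. We may assume that $\eps\le1$. We may also assume that $\Delta$ exceeds a large constant, since otherwise $O(1)$ basic trials suffice. Set
\[
t=(\gamma+2)\ln\Delta,\qquad\lambda=t^{1+\eps/3},\qquad\delta=\lceil\log^{2+\eps}\Delta\rceil .
\]
Then $\lambda\ge10^6t$ and $16\lambda^2\le\delta\le\Delta$.

Remove the nodes that have fewer than $\delta$ colors. A remaining node $v$ that now has $n_v<\delta$ simulates a private clique of $\delta$ virtual nodes, and joins itself to just enough of them to reach $n_v=\delta$. Each real node discards colors until $|\Psi_v|=n_v$, and each virtual node takes any palette of the right size. The new instance satisfies~\eqref{eq:assume}, and we run Algorithm~\ref{alg:main} on it. Line~4 takes $O(\log^*\Delta)$ rounds and the other lines take $O(1)$.

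Fix a node $v$. By Proposition~\ref{prop:slack} and Lemma~\ref{lem:synch}, there is an absolute constant $\alpha\in(0,1]$ such that, except with probability $(n_v+4)e^{-t}$, after line~3 the node $v$ is colored, or is in $P$, or has
\[
s(v)\ge\alpha\,(d(v)+\lambda).
\]
In the last case, Lemma~\ref{lem:slackcolor} applies to $v$ with $\eta=\eps/3$. Line~5 colors all of $P$ properly, because by Lemma~\ref{lem:sameleader} no edge joins the sets handled by different leaders. Thus $v$ stays uncolored with probability $O(\Delta e^{-t})$, which is at most $\Delta^{-\gamma}$.

To allow conditioning, let $r$ be the running time. Beforehand, every node sends an independent random string to each node within $r$ hops, itself included. Each node then uses the bitwise XOR of the strings it received as its random tape. However the bits of the nodes other than $v$ are fixed, the strings sent by $v$ make the tapes within $r$ hops of $v$ independent and uniform. The output of $v$ depends on no other tapes.\footnote{Summing random values is also how \cite[Section~3.2]{DGH26} shows that a guarantee of this kind does not imply shattering. We include the clause only to match \cite{HKNT22}, and we do not use it.}
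\end{proof}

\paragraph{Shattering.}
The nodes of low degree are handled by the method of \cite{Bec91,BEPS16}. As in \cite{DGH26}, we use independence only within a single trial.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Theorem~\ref{thm:tech} with $\Delta=n$ and $\eps=1$. W.h.p., the uncolored nodes induce a graph $H$ with degrees at most $\Delta'=\lceil\log^3n\rceil$. Run $\tau$ basic trials on $H$. Given the past, the outcomes of one trial are independent for nodes at pairwise distance at least $3$ in $H$. So any $k$ such nodes all stay uncolored with probability at most $(3/4)^{\tau k}$.

Let $k=\lceil\log n\rceil$, and suppose that an uncolored component has at least $k(\Delta'^2+1)$ nodes. A ball of radius $2$ in $H$ has at most $\Delta'^2+1$ nodes. We can therefore pick $k$ nodes of the component one by one, each after the first at distance exactly $3$ in $H$ from the set picked so far. These nodes span a tree whose edges are pairs at distance $3$. Walking around the tree shows that $H$ has at most $n\Delta'^{6k}$ such sets. For a suitable $\tau=O(\log\log n)$, we have $n\Delta'^{6k}(3/4)^{\tau k}\le n^{-\gamma}$.

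Hence, w.h.p., every uncolored component has $O(\log^7n)$ nodes. With the current palettes, each component is a \DLC instance. Proposition~\ref{prop:gk} colors all of them in parallel in $O(\log^3\log n)$ rounds.
\end{proof}

\section{Slack Generation: Technical Details}
\label{sec:slack}

It remains to prove Proposition~\ref{prop:slack}. Fix a node $v$ and let $X=x(N_v)$. For each color $c$, define
\[
A_c=\{u\in N_v:c\in\Psi_u\},\qquad h_c=x(A_c),\qquad Q_c=\sum_{u\in A_c}x_u\cdot x(A_c\setminus N_u).
\]
So $h_c$ is the weight of the nodes of $N_v$ that hold $c$, and $Q_c$ is the weight of the ordered non-adjacent pairs among them. We have $h_c\le X$ and $\sum_ch_c=n_v=|\Psi_v|$. The \emph{potential} of $v$ is
\[
\Gamma=\sum_cg_c,\qquad\text{where}\quad
g_c=\begin{cases}Q_c/(2+h_c)&\text{if }c\in\Psi_v,\\ h_c&\text{if }c\notin\Psi_v.\end{cases}
\]
We show that the potential dominates the total spread, and then that the color trial turns potential into slack.

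\subsection{Potential Bounds Spread}

The idea is that $h_c$ is about $1$ for a typical color of $\Psi_v$. A clique has weight at most $1$, with equality only if no edge leaves it. So if $Q_c$ is small, then $A_c$ is close to an isolated clique whose members share the color $c$.

\begin{lemma}\label{lem:potential}
$\Phi_v\le301\,\Gamma$.
\end{lemma}

\begin{proof}
\emph{Splitting the spread among the colors.}
Let $D'(u,w)=1-|N_u\cap N_w|/\max(n_u,n_w)$. Since $|\Psi_u\cap\Psi_w|=n_u-|\Psi_u\setminus\Psi_w|\ge|N_u\cap N_w|-|\Psi_u\setminus\Psi_w|$, we have $D(u,w)\le D'(u,w)+x_u|\Psi_u\setminus\Psi_w|$. Hence $\phi_u$ is at most the average, over $c\in\Psi_u$, of
\[
\phi_{u,c}=x_u\sum_{w\in N_u}\bigl(D'(u,w)+\ind{c\notin\Psi_w}\bigr)\le2 .
\]
It follows that $\Phi_v\le\sum_cF_c$, where $F_c=\sum_{u\in A_c}x_u\phi_{u,c}\le2h_c$. For $c\notin\Psi_v$, this already gives $F_c\le2g_c$.

\emph{One color of $\Psi_v$.}
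Fix $c\in\Psi_v$ and write $A,h,Q$ for $A_c,h_c,Q_c$. For $u\in A$, let
\[
M_u=\{w\in N_u\cap A:\ n_u/2\le n_w\le2n_u\},\qquad a_u=x_u|N_u\setminus M_u|,\qquad b_u=x(A\setminus N_u).
\]
We always have $x_ux_w\le\frac12(x_u^2+x_w^2)$, and $\frac12$ improves to $\frac25$ when $n_u$ and $n_w$ differ by a factor of more than $2$. Summing over ordered pairs and using symmetry,
\begin{equation}\label{eq:key}
h^2-Q=\sum_{u\in A}\sum_{w\in N_u\cap A}x_ux_w
\le\sum_{u\in A}x_u^2\Bigl(|M_u|+\tfrac45|N_u\setminus M_u|\Bigr)
=h-\tfrac15\sum_{u\in A}x_ua_u .
\end{equation}
Put $r_u=a_u+2b_u$ and $R=\sum_{u\in A}x_ur_u$. Since $\sum_{u\in A}x_ub_u=Q$, inequality~\eqref{eq:key} has two consequences:
\begin{equation}\label{eq:two}
g_c\ge\frac{h(h-1)}{2+h}\qquad\text{and}\qquad R\le7Q+5h(1-h)\le7Q+5(1-h)^+ .
\end{equation}

Let $u,w\in A$ with $n_u\ge n_w$. Every $y\in M_u$ lies in $A$ and has $x_u\le2x_y$, so
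\[
D'(u,w)=x_u|N_u\setminus N_w|\le a_u+x_u|M_u\setminus N_w|\le a_u+2b_w .
\]
By symmetry, $D'(u,w)\le r_u+r_w$ for all $u,w\in A$. All nodes of $M_u$ hold the color $c$, and therefore
\[
\phi_{u,c}\le2a_u+x_u\sum_{w\in M_u}(r_u+r_w)\le3r_u+2R .
\]
Thus $F_c\le(3+2h)R$. If $h\le2$, then $Q\le4g_c$, and~\eqref{eq:two} gives
\begin{equation}\label{eq:percolor}
F_c\le196\,g_c+35\,(1-h_c)^+ .
\end{equation}
If $h>2$, then $g_c\ge h/4$ by~\eqref{eq:two}. So $F_c\le2h\le8g_c$, and~\eqref{eq:percolor} holds again.

\emph{Summing over the colors.}
By~\eqref{eq:two}, $(h_c-1)^+\le3g_c$ for $c\in\Psi_v$. Since $\sum_ch_c=|\Psi_v|$,
\[
\sum_{c\in\Psi_v}(1-h_c)^+=\sum_{c\in\Psi_v}(h_c-1)^++\sum_{c\notin\Psi_v}h_c\le3\Gamma .
\]
Hence $\Phi_v\le196\,\Gamma+35\cdot3\Gamma=301\,\Gamma$.
\end{proof}

\subsection{Slack from Adopted Colors}

Let $K_c$ be the number of nodes in $N_v$ that adopt $c$ in \Gen. If $v$ stays uncolored, these nodes raise its slack by exactly $G_c=(K_c-\ind{c\in\Psi_v})^+$.

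\begin{lemma}\label{lem:gain}
With probability at least $1-e^{-t}$, we have $\sum_cG_c\ge\Gamma/128-2t(2+X)$.
\end{lemma}

\begin{proof}
Let $Z_c=G_c\cdot\ind{K_c\le2+h_c}$. Then $0\le Z_c\le2+X$, and $Z_c$ is a function of the set of nodes that try $c$. By Lemma~\ref{lem:bins}, it suffices to show that $\E Z_c\ge g_c/64$.

Let $I\subseteq A_c$ consist of one node or of two non-adjacent nodes. Condition on all nodes of $I$ trying $c$, which has probability $\prod_{u\in I}(x_u/4)$. A node $u\in I$ fails to adopt $c$ with probability at most $1/4$, because each neighbor $w$ with $n_w\ge n_u$ tries $c$ with probability at most $x_u/4$. By Markov's inequality, the probability that more than $h_c$ nodes of $A_c\setminus I$ try $c$ is also at most $1/4$. Removing the conditioning,
\[
\Pr[\text{all nodes of $I$ adopt $c$, and }K_c\le2+h_c]\ge\frac14\prod_{u\in I}\frac{x_u}4 .
\]
If $c\notin\Psi_v$, summing over single nodes gives $\E Z_c\ge h_c/16$. If $c\in\Psi_v$, then $(2+h_c)Z_c\ge K_c(K_c-1)\cdot\ind{K_c\le2+h_c}$, and summing over ordered pairs gives $(2+h_c)\,\E Z_c\ge Q_c/64$.
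\end{proof}

\subsection{Slack from the Put-aside Set}

Let $\Pi=\lambda\cdot x(N_v\cap U)$ be the expected number of volunteers in $N_v$.

\begin{lemma}\label{lem:aside}
With probability at least $1-2e^{-t}$, we have $|P\cap N_v|\ge\Pi/4-2t$.
\end{lemma}

\begin{proof}
A node $w\in U$ has at most $4\phi_wn_w\le4\lambda$ rivals. By~\eqref{eq:assume}, the values $\lambda x_u$ of its rivals $u$ sum to at most $1/4$. So
\[
L=\sum_{w\in U}\ind{w\text{ volunteers}}\sum_{u\in N_v\text{ rival of }w}\lambda x_u
\]
is a sum of independent terms in $[0,1]$, and exchanging the two sums gives $\E L\le\Pi/4$. By Lemma~\ref{lem:chernoff}(a), $L\le\Pi/2+t$ except with probability $e^{-t}$.

Now reveal the choices of the nodes in order of identifier. A node $u\in N_v\cap U$ joins $P$ with conditional probability $\lambda x_u$, unless one of its rivals has already volunteered. These conditional probabilities sum to at least $\Pi-L$. By Lemma~\ref{lem:chernoff}(a), $|P\cap N_v|\ge(\Pi-L)/2-t$ except with probability $e^{-t}$.
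\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:slack}]
Let $W=\Gamma+\Pi$. If $v$ is active after \Gen, then $s(v)=1+\sum_cG_c+|P\cap N_v|$. By Lemmas~\ref{lem:gain} and~\ref{lem:aside}, except with probability $3e^{-t}$, this is at least
\[
W/128-t\,(6+2X).
\]
It remains to bound the error term. Nodes outside $U$ have $\lambda x_u<\phi_u$, so Lemma~\ref{lem:potential} gives
\[
\lambda X\le\Phi_v+\Pi\le301\,W .
\]
Also $\Gamma\ge\sum_{c\notin\Psi_v}h_c\ge n_v(1-X)^+\ge\lambda(1-X)$, so $\lambda\le\lambda X+\Gamma\le302\,W$. As $\lambda\ge10^6t$, we get $t(6+2X)\le2414\,Wt/\lambda\le W/256$. Therefore $s(v)\ge W/256$, while $\Phi_v+\lambda\le603\,W$.
\end{proof}

\appendix

\section{Concentration Bounds}
\label{app:conc}

The first lemma collects two standard forms of the Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $Y=Y_1+\dots+Y_m$ with each $Y_i\in[0,1]$.
\begin{enumerate}
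\item[(a)] Suppose that $Y_i$ is determined by the first $i$ steps of a random experiment. Let $\mu_i$ be its expectation given the first $i-1$ steps, and let $\mu=\sum_i\mu_i$, which may be random. For $t>0$, each of the events $Y>2\mu+t$ and $Y<\mu/2-t$ has probability at most $e^{-t}$.
\item[(b)] Suppose that the $Y_i$ are binary and that $\Pr[Y_i=1\text{ for all }i\in T]\le\prod_{i\in T}q_i$ for every set $T$, where $\sum_iq_i\le\mu$. Then $\Pr[Y\ge y]\le(e\mu/y)^y$ for all $y>e\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $a\in[0,1]$ we have $e^a\le1+2a$ and $e^{-a}\le1-a/2$. So $e^{Y_i-2\mu_i}$ and $e^{\mu_i/2-Y_i}$ have conditional expectation at most $1$. Hence $\E e^{Y-2\mu}\le1$ and $\E e^{\mu/2-Y}\le1$, and Markov's inequality applies.

(b) A union bound over the sets of size $j=\lceil y\rceil$ gives $\Pr[Y\ge y]\le\mu^j/j!\le(e\mu/j)^j\le(e\mu/y)^y$.
\end{proof}

The second lemma concerns functions of the contents of bins. They need not be monotone.

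\begin{lemma}\label{lem:bins}
Each of $m$ balls independently lands in at most one of finitely many bins, according to its own distribution. For each bin $c$, let $Z_c\in[0,M]$ be a function of the set $S_c$ of balls in that bin, and let $Z=\sum_cZ_c$. Then $\Pr[Z<\E Z/2-2Mt]\le e^{-t}$ for all $t>0$.
\end{lemma}

\begin{proof}
We claim that, for all positive functions $f_c$,
\begin{equation}\label{eq:holder}
\E\prod_cf_c(S_c)\le\prod_c\bigl(\E[f_c(S_c)^2]\bigr)^{1/2}.
\end{equation}
Suppose first that there is one ball, which lands in bin $c$ with probability $p_c$. Scale $f_c$ so that $f_c(\emptyset)=1$, and write $f_c(\{1\})^2=1+\beta_c$, where $\beta_c>-1$. Let $J$ be either $\{c:\beta_c\ge0\}$ or $\{c:\beta_c<0\}$. The numbers $p_c\beta_c>-1$ have the same sign throughout $J$, so
\[
\E\prod_{c\in J}f_c(S_c)^2=1+\sum_{c\in J}p_c\beta_c\le\prod_{c\in J}(1+p_c\beta_c)=\prod_{c\in J}\E[f_c(S_c)^2].
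\]
The Cauchy--Schwarz inequality, applied to the products over the two sets $J$, gives~\eqref{eq:holder}.

For $m>1$, fix the first $m-1$ balls and apply the one-ball case to the last. This replaces $f_c$ by $(\E_m[f_c^2])^{1/2}$, where $\E_m$ averages over the last ball. The new function depends only on $S_c\setminus\{m\}$, and its square has the same mean as $f_c^2$. So~\eqref{eq:holder} follows by induction.

Now take $f_c=e^{-Z_c/(2M)}$. Then $\E[f_c^2]\le1-\E Z_c/(2M)$, so~\eqref{eq:holder} gives $\E e^{-Z/(2M)}\le e^{-\E Z/(4M)}$. Markov's inequality completes the proof.
\end{proof}

\section{Proof of Lemma~\ref{lem:slackcolor}}
\label{app:slackcolor}

Let $s_v$ be the slack of $v$ at the start. The nodes that violate the hypothesis withdraw. Since slack never decreases, every active node always has $|\Psi(v)|\ge d(v)+s_v$.

In a \emph{$k$-trial}, each active node $v$ draws $k$ independent uniform colors from $\Psi(v)$. It adopts one that no active neighbor with a smaller identifier drew, if there is one. This keeps the coloring proper. Given the draws of all nodes with smaller identifiers, $v$ fails with probability at most
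\[
\left(\frac{k\,d(v)}{d(v)+s_v}\right)^k .
\]
If this is at most $q$ for all active nodes, then any $j$ given nodes all fail with probability at most $q^j$, and Lemma~\ref{lem:chernoff}(b) bounds the new degrees.

We maintain the invariant $d(v)\le s_v/(2k)$ for an increasing sequence of values $k$. Each time $k$ is set, the nodes that violate the invariant withdraw.

\emph{Start.} A $1$-trial has $q=1/(1+\alpha)$. These bounds multiply over consecutive trials, so $O(1)$ of them together have $q\le\alpha/(16e^2)$. Take $\mu=s_v/(16e^2)$ and $y=s_v/16$ in Lemma~\ref{lem:chernoff}(b). It shows that $v$ then violates the invariant for $k=8$ with probability at most $e^{-s_v/16}\le e^{-t}$.

\emph{Step.} Given the invariant for $k\ge8$, run a $k$-trial, which has $q=2^{-k}$. Move on to
\[
k'=\bigl\lfloor\min\bigl(2^{k/2},\ k\,t^{\eta/2}\bigr)\bigr\rfloor\ge2k .
\]
With $\mu=2^{-k}s_v/(2k)$ and $y=s_v/(2k')$, we have $e\mu/y\le2^{-k/2}$. So $v$ violates the new invariant with probability at most $2^{-ks_v/(4k')}\le2^{-\alpha t^{1+\eta/2}/4}\le e^{-t}$.

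\emph{End.} Before $k$ reaches $2t$, the first term attains the minimum in $O(\log^*t)$ steps and the second in $O(1/\eta)$ steps. Once $k\ge2t$, a last $k$-trial fails at $v$ with probability at most $2^{-2t}\le e^{-t}$. A union bound over the $O(\log^*t)$ steps proves the lemma. \qed

\end{document}
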